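\documentclass[leqno,12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\QQ{\mathbb Q}
\def\cF{\mathcal F}\def\cD{\mathcal D}\def\cG{\mathcal G}\def\cK{\mathcal K}
\def\ep{\varepsilon}\def\one{\mathbf 1}
\def\dn{^{\downarrow}}\def\up{^{\uparrow}}

\title{Optimal consumption and investment under probability distortion in incomplete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consumption and investment when probabilities are distorted at each consumption date and at the horizon. The market is an It\^o market with bounded random coefficients and a general filtration. Income may be unhedgeable, and wealth must stay nonnegative. We impose a power growth condition, but no convexity or concavity on the distortions. For an $S$-shaped running utility and a concave terminal utility, there is no duality gap, and a global maximum principle is necessary and sufficient. If the running utility is also concave and the risk premium is nondegenerate, an optimal control exists without external randomization and is unique. Its consumption and terminal wealth are explicit functions of the adjoint process. Existence persists for an $S$-shaped terminal utility with finite slopes at a constant reference point. It can fail for an $S$-shaped running utility.

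\medskip\noindent{\bf Key words:} probability distortion, rank-dependent utility, cumulative prospect theory, incomplete market, stochastic maximum principle

\medskip\noindent{\bf AMS subject classifications.} Primary 93E20; Secondary 91G10.
\end{abstract}

\section{Introduction}

Under expected utility, portfolio choice is well understood even in incomplete markets. Convex duality gives existence, uniqueness and a characterization of the optimum; see Kramkov and Schachermayer \cite{KS}. The rank-dependent utility of Quiggin \cite{Q} and the cumulative prospect theory (CPT) of Tversky and Kahneman \cite{TK} replace the expectation by an integral against a distorted probability. For the inverse $S$-shaped distortions seen in experiments, the criterion is no longer concave in the payoff.

In a complete market this difficulty is overcome by optimizing over quantile functions, as in Jin and Zhou \cite{JZ}, He and Zhou \cite{HZ}, Xia and Zhou \cite{XZ} and Xu \cite{X}. Consumption has been treated by Wang \cite{W} and by van Bilsen and Laeven \cite{BL}. The quantile method needs a pricing kernel that is known in advance. It therefore reaches only special incomplete markets, such as those with deterministic coefficients \cite{HZ,RR}.

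Much less is known otherwise. R\'asonyi and Rodr\'iguez-Villarreal \cite{RV} prove existence in a weak formulation for a class of factor models without borrowing or short selling. Carassus and R\'asonyi \cite{CaR}, in discrete time, and Chau and R\'asonyi \cite{ChR}, under illiquidity, obtain existence by giving the investor an independent randomizing device. The latter authors ask when this device can be removed \cite[Remarks 4.8--4.9]{ChR}. Bernard and Sturm \cite{BeS} characterize optimizers in general incomplete markets for preferences that dislike mean-preserving spreads, a property that inverse $S$-shaped distortions lack.

Our starting point is the paper of Liang and Xiong \cite{LX}, who put distortions in both the running and the terminal reward of a controlled diffusion. They derive a first-order necessary condition for an optimal control, assuming that one exists and that the relevant distribution functions are continuous. This leaves open whether the consumption problem that motivates them has a solution, and how to recognize it. We address both questions in the following setting.

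\begin{example}\label{ex1}
\textbf{(Investment vs.\ consumption with unhedgeable risk)}
A bond earns interest $r_t$. There are $m$ stocks, driven by an $n$-dimensional Brownian motion $\widehat W$, with drift $\mu_t$ and volatility matrix $\sigma_t$ of rank $m\le n$. The investor receives income $e_t$ and consumes at rate $c_t$. All coefficients may depend on factors that are not traded. Put $\Sigma=(\sigma\sigma^\top)^{1/2}$, $dW=\Sigma^{-1}\sigma\,d\widehat W$ and $\theta=\Sigma^{-1}(\mu-r\one_m)$. Then $W$ is an $m$-dimensional Brownian motion. If $\Sigma_t^{-1}\pi_t$ is the vector of amounts held in the stocks, wealth satisfies
\begin{equation}\label{state}
dX_t=(r_tX_t+\pi_t^\top\theta_t+e_t-c_t)\,dt+\pi_t^\top dW_t,\qquad X_0=x_0>0 .
\end{equation}
The investor keeps $X\ge0$ and maximizes the distorted utility of consumption, integrated over time, plus that of $X_T$.
\end{example}

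We assume bounded coefficients and a power growth condition. For a concave terminal utility, Theorem \ref{thm1} gives a dual formula and a necessary and sufficient maximum principle. If the running utility is also concave and the risk premium $\theta$ is nondegenerate, Theorem \ref{thm2} gives a unique optimal control in the original filtration. Theorem \ref{thm3} extends this existence result to terminal CPT criteria with finite slopes at a constant reference point. To our knowledge, none of these conclusions was known in general incomplete markets, even without consumption.

The proofs have two parts. First, the problem convexifies itself, because the investor can switch rapidly between consumption plans and can place an almost fair bet just before the horizon. Convexification through time goes back to Aumann and Perles \cite{AP}, and a relaxation of the terminal law in stochastic order is used in \cite{BeS}. Second, the optimum of the convexified problem needs neither device. At consumption dates this holds because the adjoint process has no atoms. The role of atomless dual optimizers was observed, for nonconcave expected utility, by Bichuch and Sturm \cite{BiS}. At the horizon we do not exclude atoms. We show instead that any remaining need to randomize would permit a profitable bet on the risk premium.

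Section 2 states the results and Section 3 proves them. Section 4 gives three examples, one of which has an $S$-shaped running utility and no optimal control. Section 5 concludes.

\section{Problem Formulation and Main Results}

Let $(\Omega,\cF,\{\cF_t\}_{t\le T},\PP)$ satisfy the usual conditions, with $\cF=\cF_T$ countably generated up to null sets. Let $W$ be an $m$-dimensional $\{\cF_t\}$-Brownian motion. The filtration may be larger than that of $W$, and $\cF_0$ need not be trivial. Consumption takes place on $[0,T_0)$, where $0\le T_0\le T$. Let $\kappa$ be Lebesgue measure on $[0,T_0)$ plus a unit mass at $T$.

\begin{definition}
A progressively measurable pair $(\pi,c)$ is an \emph{admissible control} if $c\ge0$, $c=0$ on $[T_0,T)$, $\int_0^T(c_t+|\pi_t|^2)dt<\infty$ a.s., and the solution of (\ref{state}) is nonnegative. For such a control we set $c_T=X_T$.
\end{definition}

For $\eta\ge0$ write $\EE_w[\eta]=\int_0^\infty w(\PP(\eta>y))\,dy$. Given a reference level $h_t$, define for $\xi\ge0$
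\begin{align*}
\Psi_t(\xi)&=\EE_{\varpi_+}\big[\zeta_+(t,(\xi-h_t)^+)\big]-\EE_{\varpi_-}\big[\zeta_-(t,(\xi-h_t)^-)\big],\qquad t<T_0,\\
\Psi_T(\xi)&=\EE_w[l(\xi)].
\end{align*}

\noindent\textbf{Problem.} Maximize $J(c)=\int\Psi_t(c_t)\,\kappa(dt)$ over admissible controls.

\medskip
Let $V$ be the supremum. With $u=c-h$, this is the objective of \cite{LX}, in a form that allows atoms. The following assumptions are always in force.
\begin{itemize}
\item[(H.1)] The processes $r$, $\theta$, $e\ge0$ and $h\ge0$ are bounded and progressively measurable.
\item[(H.2)] The functions $\zeta_\pm(t,\cdot)$ and $l$ are continuous, strictly increasing and strictly concave on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at $0$. The functions $\zeta_\pm$ are jointly Borel and bounded on bounded sets.
\item[(H.3)] The distortions $\varpi_\pm$ and $w$ are increasing homeomorphisms of $[0,1]$, and $w$ is differentiable on $(0,1)$.
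\item[(H.4)] For some $0<\alpha<\gamma\le1$ and $C<\infty$,
\[
\zeta_+(t,x),\ l(x)\le C(1+x^\alpha),\qquad \varpi_+(z),\ w(z)\le Cz^\gamma .
\]
\end{itemize}
Conditions of the type $\alpha<\gamma$ are familiar from the study of well-posedness \cite{RR}. Distortions with bounded derivative, as in \cite{LX}, allow $\gamma=1$.

\begin{definition}
The set $\cD$ of \emph{adjoint processes} consists of the nonnegative c\`adl\`ag adapted processes $p$ with $\EE p_0<\infty$ and
\begin{equation}\label{adj}
dp_t=-r_tp_t\,dt-p_t\theta_t^\top dW_t+dN_t-dA_t,
\end{equation}
where $N$ is a local martingale with $[N,W]=0$ and $A$ is predictable and nondecreasing.
\end{definition}

The term $N$ reflects incompleteness, and $A$ reflects the borrowing constraint, as in He and Pag\`es \cite{HP}. Put
\[
b(p)=x_0\EE p_0+\EE\int_0^Te_tp_t\,dt,\qquad
\Psi_t^*(Y)=\sup_{\xi\in L^\infty_+(\cF_t)}\big\{\Psi_t(\xi)-\EE[Y\xi]\big\}.
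\]

\begin{theorem}\label{thm1}
The value $V$ is finite, and
\begin{equation}\label{dual}
V=\min_{p\in\cD}\Theta(p),\qquad \Theta(p)=b(p)+\int\Psi_t^*(p_t)\,\kappa(dt).
\end{equation}
An admissible control is optimal if and only if there is $p\in\cD$ such that
\begin{itemize}
\item[(i)] $p_tX_t+\int_0^tp_s(c_s-e_s)\,ds$ is a martingale;
\item[(ii)] $\Psi_t(c_t)-\EE[p_tc_t]=\Psi_t^*(p_t)$ for a.e.\ $t<T_0$ and for $t=T$.
\end{itemize}
For an optimal control, (i) and (ii) hold with every minimizer in (\ref{dual}).
\end{theorem}

The functional $\Theta$ is convex although $J$ is not concave. The maximum in (ii) is taken over random variables, as is natural when the reward depends on the law of the control; compare \cite{ABC}.

For existence we need the following nondegeneracy condition.
\begin{itemize}
\item[(N)] $\theta_t\neq0$ for $dt\otimes d\PP$-a.e.\ $(t,\omega)$ with $t<T_0$, and
\[
\liminf_{t\uparrow T}\frac1{T-t}\int_t^T|\theta_s|\,ds>0\quad\text{a.s.}
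\]
\end{itemize}
The second part holds if $\theta$ is continuous at $T$ and $\theta_T\ne0$ a.s.

For $Y\ge0$ let $F_Y$ be its distribution function. Let $Y\up$ and $Y\dn$ be its nondecreasing and nonincreasing rearrangements on $(0,1)$. Take a utility $\zeta$, a distortion $\varpi$ and an integrable $Y>0$. Let $I(y)$ be the maximizer of $\zeta(x)-xy$ over $x\ge0$, with $I(\infty)=0$, and put
\begin{equation}\label{gY}
\varphi(s)=\int_0^{\varpi^{-1}(s)}Y\up(z)\,dz,\qquad
g_Y^{\zeta,\varpi}(z)=I\big(\check\varphi'(\varpi(z))\big),\quad 0<z\le1 .
\end{equation}
Here $\check\varphi$ is the greatest convex minorant of $\varphi$ on $[0,1]$, and $\check\varphi'$ is its left derivative.

\begin{theorem}\label{thm2}
Suppose that $h=0$ and (N) holds. Then there is an optimal control, unique up to null sets. The minimum in (\ref{dual}) is attained by some $p$ with $p_T=p_{T-}$. Every such minimizer is strictly positive, and the optimal control satisfies
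\begin{equation}\label{formula}
c_t=g_{p_t}^{\zeta_+(t,\cdot),\varpi_+}\big(F_{p_t}(p_t)\big)\ \text{ for a.e. }t<T_0,\qquad
X_T=g_{p_T}^{l,w}\big(F_{p_T}(p_T)\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm3}
Suppose that $h=0$ and (N) holds. Replace the terminal criterion by
\begin{equation}\label{cpt}
\EE_w\big[l((X_T-H)^+)\big]-\EE_{w_-}\big[l_-((X_T-H)^-)\big],
\end{equation}
where $H>0$ is a constant, $l_-$ is as $l$ in (H.2), and $w_-$ is as $w$ in (H.3). If $l'(0+)$ and $l_-'(0+)$ are finite, then an optimal admissible control exists.
\end{theorem}

\begin{remark}
In Theorem \ref{thm2}, suppose that $\varpi_+$ is differentiable and that $c_t$ has a continuous distribution function. Then $\check\varphi$ has no affine piece, so $\check\varphi=\varphi$, and (\ref{formula}) becomes
\[
p_t=\partial_x\zeta_+(t,c_t)\,\varpi_+'\big(1-F_{c_t}(c_t)\big).
\]
This is the first-order condition of \cite{LX}.
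\end{remark}

\section{Proof of the Main Results}

The letter $C$ denotes constants that may change from line to line. Put $\widetilde W_t=W_t+\int_0^t\theta_sds$. For $v\in\RR^m$ let $dS^v=S^v(r\,dt+v^\top d\widetilde W)$ with $S_0^v=1$, so that $S^0$ is the bond. The process
\[
\rho_t=\exp\Big\{-\int_0^t\big(r_s+\tfrac12|\theta_s|^2\big)ds-\int_0^t\theta_s^\top dW_s\Big\}
\]
belongs to the convex cone $\cD$.

A \emph{plan} is a progressively measurable process $c\ge0$ that vanishes on $[T_0,T)$. It is \emph{feasible} if some admissible control has consumption rate $c$ and terminal wealth at least $c_T$. By monotonicity, $V$ is the supremum of $J$ over feasible plans. Write $\langle c,p\rangle=\EE\int c_tp_t\,\kappa(dt)$.

\begin{lemma}\label{budget}
(a) Let $p\in\cD$. Let $X\ge0$ follow the dynamics (\ref{state}) on $[t,T]$, with income $e$ or with zero income, and let $\EE[p_tX_t]<\infty$. Then $pX+\int_t^\cdot p(c-e)\,ds$ is a supermartingale, where $e=0$ in the second case.

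(b) A nonnegative c\`adl\`ag adapted process $p$ belongs to $\cD$ if and only if $pS^v$ is a supermartingale for every $v\in\QQ^m$.

(c) A plan $c$ is feasible if and only if $\langle c,p\rangle\le b(p)$ for all $p\in\cD$.
\end{lemma}

\begin{proof}
(a) By It\^o's formula the process is a local martingale minus $\int X\,dA$. Taking $X=S^0$ first gives $\EE p_s\le C\EE p_0$. Hence in general the process is bounded below by an integrable variable, and is a supermartingale.

(b) Necessity follows from (a). Conversely, the Doob--Meyer and Kunita--Watanabe decompositions of $pS^0$ give $dp=-rp\,dt+q^\top dW+dN-dA$. The drift of $pS^v$ is $S^v\{v^\top(p\theta+q)dt-dA\}$. It is nonpositive for all $v\in\QQ^m$ only if $q=-p\theta$.

(c) Necessity follows from (a). For sufficiency put
\[
f_t=\int_0^t\frac{c_s-e_s}{S_s^0}\,ds+\one_{\{t=T\}}\frac{c_T}{S^0_T}.
\]
This process is c\`adl\`ag and bounded below, and it is finite since $\langle c,\rho\rangle<\infty$. Let $Q\sim\PP$ make $\widetilde W$ a local martingale, with density process $Z$, and let $\tau\le T$ be a stopping time. By (b), $p_t=(Z_t/S_t^0)(\one_{\{t<\tau\}}+\one_{\{t=\tau=T\}})$ belongs to $\cD$. The assumed inequality for this $p$ gives $\EE^Qf_\tau\le x_0$.

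By the superhedging theorem for American claims \cite{K}, these bounds for all $Q$ and $\tau$ yield an integrand $\phi$ with $x_0+\int_0^t\phi^\top d\widetilde W\ge f_t$ for all $t$. (If $\cF_0$ is not trivial, first prefix a time interval with no information and no trading.) Take $\pi=S^0\phi$.
\end{proof}

By (c) and Fatou's lemma, the feasible plans form a convex set that is closed under $\kappa\otimes\PP$-a.e.\ limits. Fix $\beta\in(\alpha/\gamma,1)$ and put $\nu=\beta\gamma-\alpha>0$. The process $\rho$ has bounded moments of all negative orders. So H\"older's inequality and $\langle c,\rho\rangle\le b(\rho)$ give
\begin{equation}\label{mom}
\EE\int c_t^\beta\,\kappa(dt)\le C\quad\text{for all feasible }c.
\end{equation}

Let $\cG$ be the set of nonincreasing functions $g:(0,1)\to[0,\infty)$, identified when equal a.e. Put
\[
\Phi_t(g)=\int_0^1\zeta_+(t,g)\,d\varpi_+\quad(t<T_0),\qquad \Phi_T(g)=\int_0^1l(g)\,dw .
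\]
Then $\Psi_t(\xi)\le\Phi_t(\xi\dn)$, with equality if $t=T$ or $h=0$. Each $\Phi_t$ has the following properties, with constants independent of $t$.
\begin{itemize}
\item[(R)] $\Phi_t$ is concave and nondecreasing. On uniformly bounded subsets of $\cG$ it is finite and continuous under a.e.\ convergence. Moreover $\Phi_t(g\wedge k)\uparrow\Phi_t(g)$, and for all large $k$
\begin{equation}\label{tail}
\Phi_t(g)\le\Phi_t(g\wedge k)+Ck^{-\nu}\Big(1+\int_0^1g^\beta\Big).
\end{equation}
\end{itemize}
To see (\ref{tail}), write $\Phi_T(g)-\Phi_T(g\wedge k)=\int_k^\infty l'(x)\,w(|\{g>x\}|)\,dx$. Then use (H.4), $l'(x)\le l(x)/x$ and $|\{g>x\}|\le x^{-\beta}\int g^\beta$. The running terms are treated in the same way. In particular $V<\infty$.

From here through Lemma \ref{attain}, including the proof of Theorem \ref{thm1}, \emph{the terminal criterion may be any $\Psi_T(\xi)=\Phi_T(\xi\dn)$ with $\Phi_T$ satisfying} (R). This freedom is needed for Theorem \ref{thm3}.

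Finally, uniform continuity of $\varpi_\pm$, and of $\zeta_\pm(t,\cdot)$ on compact sets, has the following consequence. For uniformly bounded variables, $\xi_k-\xi_k'\to0$ in probability implies $\Psi_t(\xi_k)-\Psi_t(\xi_k')\to0$ for $t<T_0$. By dominated convergence along subsequences, for uniformly bounded plans,
\begin{equation}\label{uc}
c^k-\hat c^k\to0\text{ in measure}\quad\Longrightarrow\quad\int_0^{T_0}\big(\Psi_t(c^k_t)-\Psi_t(\hat c^k_t)\big)dt\to0 .
\end{equation}

We now introduce the order used for the relaxation. For a finite random variable $\xi\ge0$ and $g\in\cG$, write $\xi\succeq g$ if
\[
\EE[\xi;D]\ge\int_{1-\PP(D)}^1g(z)\,dz\quad\text{for all }D\in\cF .
\]
Always $\xi\succeq\xi\dn$.

\begin{lemma}\label{order}
The relation $\succeq$ is preserved by convex combinations and by a.e.\ limits. If $\xi\succeq g$, then $\xi\wedge k\succeq g\wedge k$ for $k>0$, $\EE\xi^\beta\ge\int g^\beta$, and $\EE[\xi Y]\ge\int gY\up$ for every $Y\ge0$.
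\end{lemma}

\begin{proof}
Convexity is clear. For limits, apply the definition on $D\cap\{\sup_n\xi_n\le k\}$, let $n\to\infty$ using bounded convergence and Fatou's lemma, and then let $k\to\infty$. For truncation, apply the definition on $D\cap\{\xi\le k\}$ and note that $\xi\wedge k=k$ on the rest of $D$. The moment bound follows because $x^\beta=\beta(1-\beta)\int_0^\infty(x\wedge k)k^{\beta-2}dk$. Finally,
\begin{equation}\label{layer}
\EE[\xi Y]=\int_0^\infty\EE[\xi;Y>y]\,dy\ge\int_0^\infty\!\!\int_{F_Y(y)}^1g(z)\,dz\,dy=\int_0^1gY\up .
\end{equation}
\end{proof}

The next two lemmas show that the problem convexifies itself.

\begin{lemma}\label{bet}
If $(\pi,c)$ is admissible, $g\in\cG$ is bounded and $X_T\succeq g$, then
\[
\int_0^{T_0}\Psi_t(c_t)\,dt+\Phi_T(g)\le V.
\]
\end{lemma}

\begin{proof}
Let $g\le n$ and $t<T$. Put $d_t=\EE|X_t\wedge n-X_T\wedge n|$, which tends to $0$ as $t\uparrow T$. Choose $z_t$ with $\int_{z_t}^1g=d_t\wedge\int_0^1g$, and let $g^t=g\one_{(0,z_t)}$. For every event $D$,
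\[
\EE[X_t\wedge n;D]\ge\Big(\int_{1-\PP(D)}^1g-d_t\Big)^+=\int_{1-\PP(D)}^1g^t .
\]
Thus $X_t\wedge n\succeq g^t$. By Lemma \ref{order}, $\EE[X_t\wedge n\wedge k]\ge\int g^t\wedge k$ for all $k$, which is second-order stochastic dominance. Strassen's theorem \cite[Theorem 2.57]{FS} gives a Borel function $G:[0,n]\times(0,1)\to[0,n]$ with two properties: $\int_0^1G(x,u)du\le x$, and $G(X_t\wedge n,U)$ has the law of $g^t$ when $U$ is uniform and independent of $X_t$.

Let $dQ/d\PP=\rho_TS_T^0/(\rho_tS_t^0)$. Then $Q=\PP$ on $\cF_t$, and under $Q$ the increments of $\widetilde W$ after $t$ are Brownian and independent of $\cF_t$. With $\mathcal N$ the standard normal distribution function, put
\[
\eta=G\Big(X_t\wedge n,\ \mathcal N\big((\widetilde W^1_T-\widetilde W^1_t)/\sqrt{T-t}\big)\Big).
\]
The martingale $\EE^Q[\eta\mid\cF_s]$, $s\ge t$, is nonnegative and starts from at most $X_t$. It is a stochastic integral with respect to $\widetilde W^1$, by It\^o's formula for the heat semigroup. Hence it is feasible to consume $c$ until $t$, nothing afterwards, and receive $\eta S_T^0/S_t^0$ at $T$.

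As $t\uparrow T$, we have $Q\to\PP$ in total variation and $g^t\to g$ in $L^1$. So the $\PP$-law of this uniformly bounded payment tends to the law of $g$. The running reward that is given up tends to zero, and the claim follows from (R).
\end{proof}

Let $\cK_n$ be the closed convex hull in $L^2(\kappa\otimes\PP)\times\RR$ of the pairs $(c,J(c))$, where $c$ ranges over all plans bounded by $n$, feasible or not.

\begin{lemma}\label{switch}
If $(c,j)\in\cK_n$ and $c$ is feasible, then $j\le V$.
\end{lemma}

\begin{proof}
First consider a finite convex combination $\bar c=\sum_i\lambda_ic^i$ of plans bounded by $n$. The function $\bar g=\sum_i\lambda_i(c^i_T)\dn$ satisfies $\bar c_T\succeq\bar g$ and $\Phi_T(\bar g)\ge\sum_i\lambda_i\Psi_T(c_T^i)$. Divide $[0,T_0)$ into short intervals, and let $\tilde c$ equal $c^i$ on a deterministic fraction $\lambda_i$ of each. As the mesh tends to zero, the indicator of the times assigned to $c^i$ converges weak* to $\lambda_i$. Therefore
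\[
\int_0^{T_0}\Psi_t(\tilde c_t)dt\to\sum_i\lambda_i\int_0^{T_0}\Psi_t(c^i_t)dt,\qquad
\sup_{t\le T_0}\Big|\int_0^t\frac{\tilde c_s-\bar c_s}{S^0_s}ds\Big|\to0\quad\text{a.s.}
\]
The second convergence is uniform in $t$ because the integrals are equi-Lipschitz.

Apply this to convex combinations converging to $(c,j)$, and use Helly's selection theorem for the functions $\bar g$. We obtain $g\in\cG$ with $g\le n$ and $c_T\succeq g$, and consumption rates $\tilde c^k\le n$, such that
\[
\liminf_k\int_0^{T_0}\Psi_t(\tilde c^k_t)\,dt+\Phi_T(g)\ge j
\]
and $\Delta^k_t=\int_0^t(\tilde c^k_s-c_s)/S^0_s\,ds$ tends to zero uniformly in probability. Choose $\ep_k\downarrow0$ with $\PP(\sup_t|\Delta_t^k|\ge\ep_kx_0)\to0$. Let $\tau_k$ be the first time that $|\Delta^k|$ reaches $\ep_kx_0$.

Let $\pi$ finance $c$, with wealth $X$. Use the portfolio $(1-\ep_k)\pi$, and consume $(1-\ep_k)\tilde c^k$ until $\tau_k$ and $(1-\ep_k)c$ afterwards. The resulting wealth $X^k$ satisfies
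\[
X^k_t/S_t^0\ge(1-\ep_k)X_t/S^0_t+\ep_kx_0-|\Delta^k_{t\wedge\tau_k}|\ge(1-\ep_k)X_t/S^0_t .
\]
So this control is admissible, and $X_T^k\succeq(1-\ep_k)g$. Lemma \ref{bet}, (\ref{uc}) and (R) give $j\le V$.
\end{proof}

We shall use the Koml\'os-type lemma of \cite[Lemma A1.1]{DS}: on a finite measure space, nonnegative measurable functions $f_n$ admit $\tilde f_n\in\mathrm{conv}(f_n,f_{n+1},\dots)$ that converge a.e.\ in $[0,\infty]$. The truncation and minimax argument below follows the pattern of \cite{KS}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take bounded variables $\xi_i\ge0$, with $\xi_1=0$, such that for each $n$ those bounded by $n$ are $L^1$-dense among all $[0,n]$-valued variables. Let $M^i_t=\EE[\xi_i\mid\cF_t]$. For $p\in\cD$, continuity gives $\Psi_t^*(p_t)=\sup_i\{\Psi_t(M^i_t)-\EE[p_tM_t^i]\}$, which is measurable in $t$. Pasting finitely many $M^i$ along Borel sets of times and using monotone convergence, we get
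\begin{equation}\label{paste}
\Theta(p)=\sup_{c\text{ bounded}}\big\{J(c)-\langle c,p\rangle+b(p)\big\}.
\end{equation}
For a feasible plan $c$,
\begin{equation}\label{gap}
\Theta(p)-J(c)=\big[b(p)-\langle c,p\rangle\big]+\int\big[\Psi_t^*(p_t)-\Psi_t(c_t)+\EE[p_tc_t]\big]\kappa(dt).
\end{equation}
The first bracket is nonnegative by Lemma \ref{budget}, and the second by truncation of $c_t$. Hence $\Theta\ge V$.

The function $j-\langle c,p\rangle+b(p)$ is linear in $p\in\cD$. It is affine and weakly continuous in $(c,j)$ on the weakly compact convex set $\cK_n$. Fan's minimax theorem \cite{F} therefore allows us to exchange $\inf_p$ and $\max_{(c,j)}$. The infimum over $p$ is $j$ if $c$ is feasible and $-\infty$ otherwise. By Lemma \ref{switch} there is $p^n\in\cD$ with
\begin{equation}\label{pn}
J(c)-\langle c,p^n\rangle+b(p^n)\le V+1/n\quad\text{for all plans }c\le n .
\end{equation}
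Taking $c=0$ bounds $\EE p_0^n$, and hence $\EE p^n_t$. Forward convex combinations preserve (\ref{pn}). We may thus assume that $p_t^n\to\hat p_t<\infty$ a.s.\ for all $t$ in a set $\mathcal T$ of full Lebesgue measure that contains $T$.

By Fatou's lemma each $\hat pS^v$ is a supermartingale on $\mathcal T$, with mean at most $\liminf\EE p^n_0$. Define $p_t$, $t<T$, by right limits along a countable dense subset of $\mathcal T$, and put $p_T=\hat p_T$. Each $pS^v$ is a c\`adl\`ag supermartingale, so $p\in\cD$. Also $p_t=\hat p_t$ a.s.\ at every $t\in\mathcal T$ where the monotone function $\EE[\hat p_tS^0_t]$ is right-continuous, hence for a.e.\ $t$. Fatou's lemma gives $b(p)\le\liminf b(p^n)$.

Given a bounded plan $c$, apply (\ref{pn}) to $c\one_{\{\sup_np^n\le k\}}$. Let $n\to\infty$ by bounded convergence, and then let $k\to\infty$. This gives $J(c)-\langle c,p\rangle+b(p)\le V$. By (\ref{paste}), $\Theta(p)=V$.

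For an admissible control, the two terms in (\ref{gap}) vanish exactly when (i) and (ii) hold. Since $J(c)\le V\le\Theta(p)$, the remaining assertions follow.
\end{proof}

We turn to existence, and assume $h=0$ for the rest of this section. For $t>0$ the space $(\Omega,\cF_t,\PP)$ is atomless. So every integrable $\cF_t$-measurable $Y\ge0$ equals $Y\up(U)$ for some $\cF_t$-measurable uniform variable $U$. Taking $\xi=g(U)$ and using (\ref{layer}), we find
\begin{equation}\label{static}
\Psi_t^*(Y)=\sup\Big\{\Phi_t(g)-\int_0^1gY\up:\ g\in\cG,\ \int_0^1gY\up<\infty\Big\}.
\end{equation}
The solution of this static problem is due to Xia and Zhou \cite{XZ}; the change of variable is from Xu \cite{X}. We include the proof because we need two further properties.

\begin{lemma}\label{env}
Let $(\zeta,\varpi)$ be $(\zeta_+(t,\cdot),\varpi_+)$ or $(l,w)$. Let $Y>0$ be integrable, and put $g_Y=g_Y^{\zeta,\varpi}$.

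(a) If $g\in\cG$ attains a finite maximum of $\int\zeta(g)\,d\varpi-\int gY\up$, then $g=g_Y$ a.e.

(b) $g_Y(z)\le I\big(\int_0^zY\up\big)$.

(c) If $\varpi$ is differentiable on $(0,1)$, then $g_Y$ is continuous on each open interval on which $Y\up$ is constant.
\end{lemma}

\begin{proof}
The function $\check\varphi$ agrees with $\varphi$ at $0$ and $1$, and is affine on each component of $\{\varphi>\check\varphi\}$. For $s>0$ let $s_1\ge s$ be the first point of contact. Then $\check\varphi'(s)=\check\varphi'(s_1)\ge\varphi(s_1)/s_1\ge\varphi(s)>0$. This proves (b).

For (a) put $G=g\circ\varpi^{-1}$. Then $\int\zeta(g)d\varpi=\int\zeta(G)ds$, and
\[
\int_0^1gY\up=\int_0^\infty\varphi(|\{G>x\}|)\,dx\ge\int_0^\infty\check\varphi(|\{G>x\}|)\,dx=\int_0^1G\check\varphi'\,ds .
\]
Equality holds if $G$ is constant on each component of $\{\varphi>\check\varphi\}$, and in particular for $G=I(\check\varphi')\wedge n$. Letting $n\to\infty$ shows that the maximum equals $\int_0^1\max_{x\ge0}\{\zeta(x)-x\check\varphi'(s)\}ds$. A maximizer must therefore satisfy $G=I(\check\varphi')$ a.e. By monotonicity this holds outside a countable set, which gives (a).

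For (c), let $Y\up=a>0$ near $z$, and suppose that $\check\varphi$ has a corner at $\varpi(z)$. A corner is a point of contact. So every subgradient $\lambda$ there satisfies $a\ep\ge\lambda(\varpi(z+\ep)-\varpi(z))$ for small $\ep$ of either sign. Hence $a=\lambda\varpi'(z)$ for two different values of $\lambda$, which is impossible. Since $I$ is continuous, (c) follows.
\end{proof}

Next we describe equality in (\ref{layer}).

\begin{lemma}\label{equal}
Let $Y>0$, $\xi\succeq g$ and $\EE[\xi Y]=\int gY\up<\infty$. Write $F=F_Y$. The following hold almost surely.

(a) For $y>0$, $\xi\le g(F(y)+)$ on $\{Y>y\}$. Moreover $\xi=g(F(Y))$ on the event that $Y$ is not an atom of its law.

(b) Let $a$ be an atom, and put $z_0=F(a-)$, $z_1=F(a)$, $x_-=g(z_1-)$ and $x_+=g(z_0+)\le\infty$. Then
\[
\xi\ge x_+\text{ on }\{Y<a\},\qquad x_-\le\xi\le x_+\text{ on }\{Y=a\},\qquad\xi\le x_-\text{ on }\{Y>a\}.
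\]
If $\PP(x_-<\xi<x_+)=0$, then $\xi$ on $\{Y=a\}$ has the same distribution as $g$ on $(z_0,z_1)$.
\end{lemma}

\begin{proof}
The integrands in (\ref{layer}) agree for a.e.\ $y$, and they are finite for $y>0$. Taking one-sided limits in $y$, we get $\EE[\xi;D]=\int_z^1g$ with $z=1-\PP(D)$, whenever $D=\{Y>y\}$ or $D=\{Y\ge y\}$ and $y>0$. For $D'\subset D$ and $D''\subset D^c$, apply $\xi\succeq g$ to $D\setminus D'$ and to $D\cup D''$. This gives
\begin{equation}\label{sub}
\EE[\xi;D']\le\int_z^{z+\PP(D')}g,\qquad \EE[\xi;D'']\ge\int_{z-\PP(D'')}^zg .
\end{equation}
Hence $\xi\le g(z+)$ on $D$ and $\xi\ge g(z-)$ on $D^c$, which yields all the stated inequalities.

Off the atoms, let rational $y$ tend to $Y$ from both sides to get $g(F(Y)+)\le\xi\le g(F(Y)-)$. On that event $F(Y)$ is distributed as Lebesgue measure on the complement of the intervals $(z_0,z_1)$. It therefore avoids the jumps of $g$ a.s., which proves (a).

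For the last claim we may assume $x_-<x_+$. Use (\ref{sub}) with $D=\{Y\ge a\}$, $D'=\{Y=a,\xi=x_+\}$, and with $D=\{Y>a\}$, $D''=\{Y=a,\xi=x_-\}$. It forces $g=x_+$ on $(z_0,z_0+\PP(D'))$ and $g=x_-$ on $(z_1-\PP(D''),z_1)$. These two intervals fill $(z_0,z_1)$ up to a point.
\end{proof}

\begin{lemma}\label{noatom}
Under (N), if $p\in\cD$ is strictly positive, then the law of $p_t$ has no atoms for a.e.\ $t<T_0$.
\end{lemma}

\begin{proof}
Let $\tilde p$ be an independent copy of $p$ on the product filtered space, and let $Z=p-\tilde p$. By (\ref{adj}), $d[Z]_t^c\ge p_t^2|\theta_t|^2dt$. The occupation density formula for semimartingales \cite[Chapter IV]{P} gives $\int_0^T\one_{\{Z_{t-}=0\}}d[Z]^c_t=0$. Hence $(\PP\otimes\PP)(p_t=\tilde p_t)=0$ for a.e.\ $t<T_0$. This probability is the sum of the squared masses of the atoms.
\end{proof}

This argument says nothing about the single date $T$. That date is the main difficulty in the next lemma.

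\begin{lemma}\label{attain}
Assume (N). There is a minimizer in (\ref{dual}) with $p_T=p_{T-}$; fix any such $p$. Let $c^n$ be feasible plans with $J(c^n)\to V$ and $(c_T^n)\dn\to g_T$ a.e. Suppose that
\begin{equation}\label{strict}
\Phi_T(g_T+\one_{(0,z)})>\Phi_T(g_T)\quad\text{for all }z\in(0,1].
\end{equation}
Then $p>0$, the function $g_T$ attains the supremum in (\ref{static}) for $t=T$ and $Y=p_T$, and there is an optimal control with $X_T\dn=g_T$. For each atom $a$ of $p_T$, the function $g_T$ takes at most two values a.e.\ on $(F_{p_T}(a-),F_{p_T}(a))$.
\end{lemma}

\begin{proof}
Replacing $p_T$ by $p_{T-}$ keeps a process in $\cD$, by Lemma \ref{budget}(b), and does not change $b(p)$. Write $p_{T-}=p_{T-}\up(U)$ with $U$ uniform and $\cF_{T-}$-measurable. Since $p_{T-}\ge\EE[p_T\mid\cF_{T-}]$, we have $\int gp_{T-}\up\ge\EE[g(U)p_T]\ge\int gp_T\up$ for $g\in\cG$. By (\ref{static}) the replacement does not increase $\Theta$. This proves the first assertion.

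\medskip\noindent\emph{Step 1: a relaxed optimum.}
Take forward convex combinations of $c^n_t(\omega)$ and of $(c_t^n)\dn(z)$, with the same weights, that converge a.e.\ to $c_t(\omega)$ and $g_t(z)$. At $t=T$ the second limit is the given $g_T$. The plan $c$ is feasible. By (\ref{mom}) and Lemma \ref{order}, the integrals $\int\!\!\int g^\beta dz\,d\kappa$ are bounded along the sequence, and $c_t\succeq g_t$ for $\kappa$-a.e.\ $t$. Concavity, continuity and (\ref{tail}) give the first inequality in
\begin{align*}
V\le\int\Phi_t(g_t)\,\kappa(dt)&\le\int\Big(\Psi_t^*(p_t)+\int_0^1g_tp_t\up\Big)\kappa(dt)\\
&\le\int\Psi^*_t(p_t)\,\kappa(dt)+\langle c,p\rangle\le\Theta(p)=V .
\end{align*}
So $\langle c,p\rangle=b(p)$. Also, for $\kappa$-a.e.\ $t$, the function $g_t$ attains the supremum in (\ref{static}) for $Y=p_t$, and $\EE[c_tp_t]=\int g_tp_t\up<\infty$.

If $z=\PP(p_T=0)$ were positive, adding $\one_{(0,z)}$ to $g_T$ would cost nothing, contrary to (\ref{strict}). Thus $p_T>0$, and $p>0$ because $pS^0$ is a supermartingale. Let $X$ be a wealth process that finances $c$. The equality $\langle c,p\rangle=b(p)$ forces $X_T=c_T$ and the martingale property (i).

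By Lemmas \ref{noatom} and \ref{equal}(a), $c_t=g_t(F_{p_t}(p_t))$, and hence $c_t\dn=g_t$, for a.e.\ $t<T_0$. We also record a tail bound. By Lemma \ref{order} and the maximality of $g_t$,
\[
\EE[p_t(c_t-k)^+]\le\int_0^1(g_t-g_t\wedge k)\,p_t\up\le\Phi_t(g_t)-\Phi_t(g_t\wedge k).
\]
So for large $k$,
\begin{equation}\label{ptail}
\EE\int p_t(c_t-k)^+\,\kappa(dt)\le Ck^{-\nu}.
\end{equation}

Let $a$ be an atom of $p_T$, and define $x_\pm$ as in Lemma \ref{equal}(b) for $(\xi,g,Y)=(X_T,g_T,p_T)$. It remains to prove
\begin{equation}\label{goal}
\PP(x_-<X_T<x_+)=0 .
\end{equation}
Indeed, Lemma \ref{equal} then gives $X_T\dn=g_T$ and the assertion about two values, and $J(c)=\int\Phi_t(g_t)\kappa(dt)=V$.

\medskip\noindent\emph{Step 2: a bet with expected gain of order $\sqrt{T-t}$.}
Suppose that (\ref{goal}) fails. Choose a bounded open interval $O$ and $\eta>0$ with $\PP(X_T\in O)>0$ and $O+[-2\eta,2\eta]\subset(x_-,x_+)$. Write $\delta=T-t$ and $D_t=\{X_t\in O\}$. All asymptotics below are for $\delta\downarrow0$. By (N) there are $\theta_0>0$ and $t_0<T$ such that
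\[
\Omega_0=\Big\{X_T\in O,\ \int_t^T|\theta_s|ds\ge\theta_0(T-t)\text{ for all }t\in[t_0,T]\Big\}
\]
has positive probability. Fix $M$ with $4/M^2\le\PP(\Omega_0)/2$.

Let $n_s=\theta_s/|\theta_s|$, taken to be a fixed unit vector where $\theta_s=0$. Then $\widetilde B=\int n^\top d\widetilde W$ is a Brownian motion plus $\int|\theta|ds$. Let $\tau$ be the first time $s\ge t$ at which $|\widetilde B_s-\widetilde B_t|=M\sqrt\delta$, capped at $T$. Doob's inequality gives $\PP(\tau<T)\le4/M^2$ for small $\delta$. On $D_t$ put
\[
\xi=\frac{S_T^0}{S^0_t}\Big(X_t+\frac{\eta}{M\sqrt\delta}\big(\widetilde B_\tau-\widetilde B_t\big)\Big).
\]
For small $\delta$, $\xi$ lies in $O+[-2\eta,2\eta]$. It is the terminal value of a nonnegative wealth process started from $X_t$, with no income or consumption. By Lemma \ref{budget}(a),
\begin{equation}\label{price}
\EE[p_T\xi;D_t]\le\EE[p_tX_t;D_t].
\end{equation}
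Moreover,
\[
\EE[\widetilde B_\tau-\widetilde B_t;D_t]=\EE\Big[\int_t^\tau|\theta_s|ds;D_t\Big]\ge\theta_0\delta\big(\PP(D_t\cap\Omega_0)-4/M^2\big).
\]
Since $X$ is continuous, $\PP(D_t\cap\Omega_0)\to\PP(\Omega_0)$. Therefore
\begin{equation}\label{gain}
\liminf_{\delta\downarrow0}\ \delta^{-1/2}\,\EE[\xi-X_t;D_t]>0 .
\end{equation}

\medskip\noindent\emph{Step 3: optimality bounds the gain.}
Let $K>\sup O+2\eta$ be a constant, to be fixed in Step 4. Lemma \ref{equal}(b) gives $(p_T-a)(X_T\wedge K-\xi)\le0$ on $D_t$. Hence, on $D_t$,
\[
p_T(X_T-\xi)\le a(X_T\wedge K-\xi)+p_T(X_T-K)^+ .
\]
By (i), (\ref{price}) and $e\ge0$, we have $\EE[p_T(X_T-\xi)+\int_t^Tp_sc_sds;D_t]\ge0$. Thus
\begin{equation}\label{one}
a\,\EE[\xi-X_T\wedge K;D_t]\le\EE\Big[p_T(X_T-K)^++\int_t^Tp_sc_s\,ds;D_t\Big].
\end{equation}

Put $R_s=\rho_s/\rho_t$. By (H.1), $|\EE[R_T\mid\cF_t]-1|\le C\delta$ and $\|\sup_{t\le s\le T}|R_s-1|\|_q\le C_q\sqrt\delta$ for each $q<\infty$. Apply Lemma \ref{budget}(a) to $\rho$. Since $X_t$ is bounded on $D_t$, we get
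\[
\EE\Big[R_T(X_T\wedge K-X_t)+R_T(X_T-K)^++\int_t^TR_sc_s\,ds;D_t\Big]\le C\delta .
\]
Replacing the first $R_T$ by $1$ changes the left side by at most
\[
\|R_T-1\|_2\,\|X_T\wedge K-X_t\wedge K\|_2=o(\sqrt\delta).
\]
Multiply the resulting inequality by $a$ and add (\ref{one}) to obtain
\begin{equation}\label{two}
\begin{gathered}
a\,\EE[\xi-X_t;D_t]\le\EE[\Lambda;D_t]+o(\sqrt\delta),\\
\Lambda=(p_T-aR_T)(X_T-K)^++\int_t^T(p_s-aR_s)c_s\,ds .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: the remainder.}
We show that $\EE[\Lambda;D_t]\le o(\sqrt\delta)$. Then (\ref{two}) contradicts (\ref{gain}), and (\ref{goal}) follows.

Suppose first that $\PP(p_T<a)>0$. Choose $a'<a$ with $\PP(p_T<a')>0$. By Lemma \ref{equal}(a), we can take $K$ so large that $X_T>K$ implies $p_T\le a'$. Since $p_s\to p_T>0$, Fatou's lemma gives $\liminf_{s\uparrow T}\EE[p_s;p_s\le a']>0$. By (H.4), the maximizer $I(y)$ for $\zeta_+(s,\cdot)$ is bounded uniformly in $s$ for each $y>0$. Lemma \ref{env}(a),(b) therefore gives a constant $L$ such that $c_s\le L$ on $\{p_s>a'\}$ for a.e.\ $s$ near $T$. (If $T_0<T$, then $c_s=0$ there.)

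Let $\Gamma=\{\inf_{t\le s\le T}R_s\le a'/a\}$. Outside $\Gamma$, $p_s\le a'$ implies $p_s\le aR_s$. Also $p_sc_s\le p_s(c_s-k)^++a'k$ on $\{p_s\le a'\}$, including at $s=T$. Hence
\[
\Lambda\le L\int_t^Tp_s\,ds+\int p_s(c_s-k)^+\kappa(ds)+(1+T)a'k\one_\Gamma .
\]
We have $\PP(\Gamma)\le C_q\delta^{q/2}$ for every $q$. Taking $k=\delta^{-1/\nu}$ and using (\ref{ptail}), we get $\EE[\Lambda;D_t]\le C\delta$.

Now suppose that $p_T\ge a$ a.s., and take any $K>\sup O+2\eta$. The supermartingale property gives $p_s\ge a/C$. Comparing $g_s$ with $0$ in (\ref{static}), we find for a.e.\ $s<T_0$
\[
\EE[p_sc_s]\le\Phi_s(g_s)\le C(1+\EE c_s^\beta)\le C\big(1+(\EE[p_sc_s])^\beta\big).
\]
So $\EE[p_sc_s]$ is bounded, and the integral in $\Lambda$ contributes at most $C\delta$. By (\ref{ptail}), $\PP(X_T>2k)\le Ck^{-1-\nu}$, so $X_T\in L^q$ for $q=1+\nu/2$. On $\{X_T>K\}$ we have $p_T=a$, by Lemma \ref{equal}(b). By H\"older's inequality, the first term of $\Lambda$ contributes at most $C\sqrt\delta\,\|(X_T-K)^+\one_{D_t}\|_q$. This norm tends to zero by the continuity of $X$ and dominated convergence.
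\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By (\ref{mom}) and Helly's theorem, some maximizing sequence has terminal rearrangements converging a.e.\ to a function $g_T\in\cG$, and $\Phi_T(g_T)<\infty$. Condition (\ref{strict}) holds because $l$ and $w$ are strictly increasing. Lemma \ref{attain} gives an optimal control and $p>0$.

By Lemma \ref{env}(a), $g_T=g_{p_T}^{l,w}$. Let $a$ be an atom of $p_T$. On $(F_{p_T}(a-),F_{p_T}(a))$ this function is continuous by Lemma \ref{env}(c), and it takes at most two values a.e. It is therefore constant there. By left-continuity it has the same value at $F_{p_T}(a)$.

Now take any optimal control. By (ii) and (\ref{layer}), for $\kappa$-a.e.\ $t$ the function $c_t\dn$ attains the supremum in (\ref{static}), and $\EE[c_tp_t]=\int c_t\dn p_t\up$. Lemmas \ref{env}(a), \ref{equal} and \ref{noatom}, together with the constancy just proved, give (\ref{formula}). Thus $c$ and $X_T$ are unique. By (i),
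\[
p_tX_t=\EE\Big[p_TX_T+\int_t^Tp_s(c_s-e_s)\,ds\,\Big|\,\cF_t\Big].
\]
This determines $X$, and $\pi_t\,dt=d[X,W]_t$ determines $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The functions $w$ and $w_-$ are continuous, monotone and differentiable on $(0,1)$, hence absolutely continuous. Put $a_+(z)=w'(z)$ and $a_-(z)=w_-'(1-z)$. The criterion (\ref{cpt}) equals $\widehat\Phi(X_T\dn)$, where
\[
\widehat\Phi(g)=\int_0^1u(z,g(z))\,dz,\qquad u(z,x)=a_+(z)\,l((x-H)^+)-a_-(z)\,l_-((H-x)^+).
\]
This functional has all the properties in (R) except concavity. Choose a maximizing sequence $c^n$ with $(c^n_T)\dn\to g_T$ a.e. Where $g_T(z)\ge H$, define
\[
\underline u(z,x)=a_+(z)\,l((x-H)^+)-\big(a_+(z)l'(0+)+a_-(z)l_-'(0+)\big)(H-x)^+ .
\]
Where $g_T(z)<H$, define
\[
\underline u(z,x)=u(z,g_T(z))+a_-(z)\,l_-'(H-g_T(z))\,\big(x\wedge H-g_T(z)\big).
\]
In both cases $\underline u(z,\cdot)$ is concave and nondecreasing, with a Lipschitz constant that is integrable in $z$. Concavity of $l_-$ gives $\underline u\le u$, with equality at $x=g_T(z)$.

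Thus $\Phi_T(g)=\int\underline u(z,g(z))dz$ satisfies (R). It also satisfies (\ref{strict}). Indeed, either $g_T\ge H$ near $0$ or $g_T<H$ throughout, and $a_\pm$ have positive integral over every interval.

By (\ref{mom}), (\ref{tail}) and continuity, both $\Phi_T((c_T^n)\dn)$ and $\widehat\Phi((c_T^n)\dn)$ tend to $\Phi_T(g_T)=\widehat\Phi(g_T)$. Since $\Phi_T\le\widehat\Phi$, the problems with these two terminal criteria have the same value, and $c^n$ is maximizing for both. Lemma \ref{attain} gives an optimal control for $\Phi_T$ with $X_T\dn=g_T$. It is optimal for $\widehat\Phi$ as well.
\end{proof}

\section{Application}

The first example relates our results to the complete-market theory. The other two show that neither hypothesis of Theorem \ref{thm2} can simply be dropped.

\begin{example}
In Example \ref{ex1} take $T_0=0$, $e=0$, $r$ bounded and $\theta_t=\vartheta(Y_t)$. Here $\vartheta$ is bounded and continuous, and $Y$ is any continuous adapted factor process with $\vartheta(Y_T)\ne0$ a.s. The factor may be non-Markovian and arbitrarily correlated with the stocks. Then (N) holds, so under (H.2)--(H.4) the rank-dependent investor has a unique optimal portfolio.

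If the filtration is generated by $W$, then $N=0$ in (\ref{adj}), so $p\le p_0\rho$. We may then take $p=\lambda\rho$ for a constant $\lambda$, and (\ref{formula}) is the formula of \cite{XZ,X}. If also $\rho_T$ has no atoms and $\varphi$ is convex, it reads $X_T=I\big(\lambda\rho_T/w'(F_{\rho_T}(\rho_T))\big)$, as in \cite{JZ}.
\end{example}

\begin{example}
Uniqueness can fail without (N). Let $m=1$, $r=\theta=e=0$, $T_0=0$, $l(x)=2\sqrt x$ and $w(z)=z^{3/4}$. Every admissible control has $\EE X_T\le x_0$. By the Cauchy--Schwarz inequality, $\int2\sqrt g\,dw$ is maximized under $\int g\le x_0$ by $g(z)=x_0/(2\sqrt z)$. The two payoffs $g(\mathcal N(\pm W_T/\sqrt T))$ are both replicable, so both are optimal.
\end{example}

\begin{example}\label{nonex}
\emph{With an $S$-shaped running utility there may be no optimal control, even under (N) and without income.} Take $m=1$, $T_0=1$, $T=2$, $x_0=1$, $e=0$, $h=1$ and
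\[
\zeta_+(x)=l(x)=2\sqrt x,\quad\zeta_-(x)=k\sqrt x,\quad\varpi_+(z)=w(z)=z,\quad\varpi_-(z)=2z-z^2 .
\]
The constant $k$ is chosen below.

\emph{The market.} Let $\chi_1$ and $\chi_2$ be uniform on $[-1,1]$ and $[0,2\pi]$, with $\chi_1,\chi_2,W$ independent. The filtration is generated by $W$ and by these two uninsurable shocks, which are revealed at time $0$. Let $f$ be smooth and $2$-periodic, with $4<f\le\frac92$ on $(0,1)$ and $f=4$ on $[1,2]$. Put
\[
p_t=f(t+\chi_1)+\tfrac12\sin(W_t+\chi_2)\in[\tfrac72,5],\qquad t\le1 .
\]
Define $r$ and $\theta$ on $[0,1]$ by $dp=-p(r\,dt+\theta\,dW)$. Both are bounded, and $\theta_t=-\cos(W_t+\chi_2)/(2p_t)$ is nonzero a.e. The law of $p_t$ does not depend on $t\le1$, and we set $k=\EE[p_t-1/p_t]>3$.

On $(1,2]$ let $\theta=1$ and $r=\bar r$, and extend $p$ as $p_0\rho$. Here $\bar r$ is the $\cF_0$-measurable solution of
\[
\exp(\bar r+1)\,\EE[1/p_1\mid\cF_0]=p_0-\tfrac12\,\EE\Big[\int_0^1(p_t+1/p_t)\,dt\,\Big|\,\cF_0\Big].
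\]
The right side lies in $[0.9,5]$, so $\bar r$ is bounded. Thus (H.1)--(H.4) and (N) hold. The left side equals $\EE[1/p_T\mid\cF_0]$. Hence the plan given by $\bar c_t=\frac12(1+p_t^{-2})$ for $t<1$ and $\bar c_T=p_T^{-2}$ satisfies
\begin{equation}\label{cb}
\EE\Big[\int p_t\bar c_t\,\kappa(dt)\,\Big|\,\cF_0\Big]=p_0 .
\end{equation}
It is feasible by martingale representation.

\emph{The maximizers in (ii).} Fix $t<1$ and $\xi\ge0$ with $\EE[p_t\xi]<\infty$, and put $z(s)=\PP(\xi>s)$. Since $\varpi_-(1-z)=1-z^2$, the loss term of $\Psi_t(\xi)$ is
\[
-k+\int_0^1\zeta_-'(1-s)z(s)^2ds\le-k+k\int_0^1z(s)^2ds .
\]
This is Chebyshev's integral inequality, and equality requires $z$ to be constant on $(0,1)$. Also $2\sqrt x-p_tx\le1/p_t$, with equality only at $x=p_t^{-2}$. The variable $\psi=p_t-1/p_t$ has mean $k$ and oscillation less than $2$. So $\EE[\psi;D]\ge kz-2z(1-z)$ when $\PP(D)=z$. Together these give
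\begin{align*}
\Psi_t(\xi)-\EE[p_t\xi]&\le-k+\int_0^1\big(kz(s)^2-\EE[\psi;\xi>s]\big)ds\\
&\le-k-(k-2)\int_0^1z(s)(1-z(s))\,ds .
\end{align*}
Thus $\Psi^*_t(p_t)=-k$, and there are exactly two maximizers, $\xi=0$ and $\xi=1+p_t^{-2}$. At $T$ the only maximizer is $p_T^{-2}$.

The plan $\bar c$ is the average of two plans that satisfy (ii). By (\ref{cb}), the average of their rewards is $\Theta(p)$. Truncate their terminal payments at $n$, apply Lemma \ref{switch}, and let $n\to\infty$. This gives $\Theta(p)\le V$, so $p$ is a minimizer in (\ref{dual}).

\emph{Nonexistence.} By Theorem \ref{thm1}, an optimal control would have $X_T=p_T^{-2}$ and $c_t=\lambda(t)(1+p_t^{-2})$, with $\lambda:[0,1]\to\{0,1\}$ deterministic and measurable. By (i) it would also satisfy (\ref{cb}). Subtract the two identities and condition on $\chi_1=y$. By continuity in $y$,
\[
\int_0^1\big(\lambda(t)-\tfrac12\big)\,\Xi(t+y)\,dt=0\quad\text{for all }y\in[-1,1],
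\]
where $\Xi(s)$ is the mean of $x+1/x$ at $x=f(s)+\frac12\sin\chi_2$. On $[-1,2]$ we have $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ is a positive constant, and $\Xi_1$ is positive on $(0,1)$ and zero elsewhere on $\RR$.

Taking $y=1$ gives $\int_0^1(\lambda-\frac12)dt=0$. Hence $\int_0^1(\lambda(t)-\frac12)\Xi_1(t+y)dt=0$ for all real $y$. The Fourier transform of $\Xi_1$ is entire and not identically zero, so its zeros are isolated. It follows that $\lambda=\frac12$ a.e., a contradiction.
\end{example}

\section{Concluding Remarks}

Under (H.1)--(H.4), the distorted consumption problem has an exact convex dual and a sufficient maximum principle, although its objective is not concave. With concave utilities and a nondegenerate risk premium, it has a unique solution. That solution is given by the complete-market quantile formula, applied to an adjoint process that solves the dual problem. Theorem \ref{thm3} and Example \ref{nonex} show that a convex loss region can be compatible with existence at the horizon and yet destroy it in the running reward.

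Our proofs use the linear dynamics (\ref{state}) and unconstrained portfolios, so they do not cover the general nonlinear state equation of \cite{LX}. We also leave open whether Theorem \ref{thm3} holds with infinite slopes at the reference point, and whether existence can fail for concave utilities when (N) does not hold.

\end{document}
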